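# Sharp Degree-Only Time Horizons for Barrier Proofs of Path Disconnectedness

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-dependent barrier function proves that two sets cannot be joined within a time horizon $T$. To deduce path-disconnectedness, Henrion, Miller and Safey El Din require $T$ to be at least the geodesic diameter of every component of the ambient set. We show that this geometric information is unnecessary for polynomial barriers. On any compact subset of $[-1,1]^n$, with $n,d\ge2$, a barrier of degree $d$ proves path-disconnectedness once $T\ge 32n^2(2d-1)^{n-1}\log_2(3d+3)$. For fixed $n$, this threshold is optimal up to a constant factor, logarithm included. For every large $d$ we construct a semialgebraic set on which the degree-$d$ sum-of-squares program separates two path-connected points up to a horizon of order $d^{n-1}\log d$. If the degree in time is bounded, the sharp order is $d^{n-1}$. For Archimedean descriptions, the threshold gives a sound and complete hierarchy of semidefinite programs that needs no diameter bound.

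## 1 Introduction

Consider a compact set $X\subseteq[-1,1]^n$, $n\ge2$, with compact subsets $X_0$ and $X_1$. We want a checkable proof that no path in $X$ leads from $X_0$ to $X_1$. Henrion, Miller and Safey El Din [1] use a barrier function $v(t,x)$, in the tradition of [2], for the system $\dot x=u$ on a time interval $[0,T]$. They compute it by sum-of-squares (SOS) programming.

A barrier directly excludes only paths of length at most $T$. The method of [1] therefore also needs a bound on the geodesic diameters of the components of $X$. That paper gives bounds for unions of boxes and, using [3], for sets defined by one inequality. Other bounds are known for algebraic sets [4] and for sets defined by few quadrics [5]. All of them depend on the description of $X$, and none covers arbitrary compact sets.

We ask what horizon suffices when only the degree of the barrier is known. Call a barrier *false* if $X_0$ and $X_1$ are in fact joined by a path in $X$. Let $T^*(n,d)$ be the supremum of the horizons of false barriers of total degree at most $d$, over all compact triples $(X,X_0,X_1)$ in the box. Let $T^*_{\rm sos}(n,d)$ be the same supremum for solutions of the degree-$d$ SOS program of [1] with Archimedean descriptions. Theorems 3.2 and 5.2 show that, for each $n\ge2$ and all sufficiently large $d$,

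$$c_n\,d^{n-1}\log d\ \le\ T^*_{\rm sos}(n,d)\ \le\ T^*(n,d)\ \le\ 32n^2(2d-1)^{n-1}\log_2(3d+3),\tag{1}$$

where $c_n>0$. The sets attaining the lower bound depend on $d$.

The closest earlier results concern a single function of $x$. Whitney [6] constructed a function that is nonconstant on an arc of critical points. Yomdin [7] bounded the near-critical values of a polynomial. D'Acunto and Kurdyka [8] obtained explicit bounds by measuring the *talweg*, the curve of smallest gradients on the level sets. Lemma 3.1 is a version of their estimate, and it handles barriers of the form $p(x)+ct$.

A general barrier has a moving zero set and may grow very quickly in time. We control it by applying the talweg estimate to Laplace transforms over short time windows. The logarithm in (1) counts these windows, and our main construction shows that this loss really occurs. That construction starts from a chain of Chebyshev polynomials. Such chains are a familiar source of long curves and valleys, as in Nesterov's Chebyshev–Rosenbrock function [9]. We modify the chain so that the gradient remains small at its turning points.

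Section 2 fixes notation. Section 3 proves the upper bound. Section 4 constructs false barriers that are affine in time, and Section 5 obtains the extra logarithm. Section 6 gives the resulting hierarchy, and Section 7 concludes. Appendices A and B construct the polynomials used in Section 5.

## 2 Preliminaries

### 2.1 Notation

We write $B=[-1,1]^n$ and $y_+=\max(y,0)$. Gradients are taken in $x$, and $\partial_l=\partial/\partial x_l$. The Chebyshev polynomial of degree $m$ is $C_m$.

For a set $Y$ described by finitely many polynomial constraints $g_i\ge0$ and $h_j=0$, the cone $\Sigma_d[Y]$ consists of the sums $\sigma_0+\sum\sigma_ig_i+\sum\mu_jh_j$ in which the $\sigma_i$ are SOS and every term has degree at most $d$. The description is *Archimedean* if some $\Sigma_d[Y]$ contains $c-\|x\|_2^2$ for some constant $c$.

Points are described by linear equations. Hence a polynomial of degree at most $d$ that is nonnegative at $x^0$ belongs to $\Sigma_d[\{x^0\}]$. We describe $[0,T]\times X$ by adding $t(T-t)\ge0$ to the constraints of $X$.

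### 2.2 Barrier Functions

A *barrier at horizon* $T>0$ is a polynomial $v(t,x)$ such that

$$v(0,\cdot)\ge1\text{ on }X_0,\qquad v(T,\cdot)\le0\text{ on }X_1,\qquad \partial_tv\ge\|\nabla v\|_2\text{ on }[0,T]\times X.\tag{2}$$

This is the condition of [1] for controls in the unit ball. For controls in the unit box, the SOS program of [1] asks for $v$ of degree at most $d$ and multipliers $\zeta_l^\pm$ with

$$\begin{gathered}v(0,\cdot)-1\in\Sigma_d[X_0],\qquad -v(T,\cdot)\in\Sigma_d[X_1],\qquad \zeta_l^+-\zeta_l^-=\partial_lv,\\ \zeta_l^\pm\in\Sigma_d[[0,T]\times X],\qquad \partial_tv-\sum_{l=1}^n(\zeta_l^++\zeta_l^-)\in\Sigma_d[[0,T]\times X].\end{gathered}\tag{3}$$

A solution of (3) satisfies $\partial_tv\ge\|\nabla v\|_1$, and hence (2). We prove upper bounds for (2) and lower bounds for (3), so the results cover both control sets.

### 2.3 Classical Facts

Besides the theorems of Sard and Weierstrass, we use the following.

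- **Bihomogeneous Bézout bound [10].** A system of $k$ equations, of degree at most $D$ in $k-1$ variables and at most one in a further variable, has at most $kD^{k-1}$ nondegenerate solutions.
- **Chebyshev's inequality [11].** If $\deg\phi\le k$, then $|\phi(3)|\le C_k(3)\max_{[-1,1]}|\phi|\le6^k\max_{[-1,1]}|\phi|$.
- **Jackson's theorem [11].** If $\phi\in C^Q[0,1]$ and $Q<m$, some polynomial of degree less than $m$ approximates $\phi$ uniformly within $\|\phi^{(Q)}\|_\infty/(m(m-1)\cdots(m-Q+1))$.
- **Markov–Lukács theorem.** A polynomial of degree at most $2k$ that is nonnegative on $[-1,1]$ equals $\sigma_0+(1-y^2)\sigma_1$, with $\sigma_0,\sigma_1$ SOS and both terms of degree at most $2k$.
- **Putinar's theorem [12].** For an Archimedean description, every polynomial that is positive on $Y$ lies in some $\Sigma_d[Y]$.

## 3 Sound Time Horizons

### 3.1 Assumptions

Throughout, $n\ge2$ and the sets $X_0,X_1\subseteq X\subseteq B$ are nonempty and compact. In this section they need not be semialgebraic. We fix $d\ge2$ and put
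$$L=2n^2(2d-1)^{n-1}.$$

### 3.2 A Talweg Estimate

The idea of the next lemma comes from [8]. We prove the form we need.

**Lemma 3.1.** *Let $\deg p\le d$, and let $\omega$ be positive and continuous on a compact interval $I$. Suppose that for each $c\in I$ some $x\in B$ satisfies $p(x)=c$ and $\|\nabla p(x)\|_2\le\omega(c)$. Then $\int_I dc/\omega(c)\le L$.*

*Proof.* For $a\in\mathbb R^n$ put $h=\|\nabla p\|_2^2+a\cdot x$. For each relatively open face $F$ of $B$, of dimension $k\ge1$, let
$$\Gamma_F=\{(x,\mu)\in F\times\mathbb R:\ \nabla_Fh=\mu\nabla_Fp\}.$$
This is the fibre of $(x,\mu)\mapsto\mu\nabla_Fp-\nabla_F\|\nabla p\|_2^2$ over the component of $a$ along $F$. By Sard's theorem, for almost every $a$ all these fibres are regular, and hence are smooth curves or empty. Fix such an $a$.

Let $x_l$ be a free coordinate of $F$, and let $b$ be a regular value of $x_l$ on $\Gamma_F$. The points of $\Gamma_F$ with $x_l=b$ are nondegenerate solutions of $k$ equations of bidegree at most $(2d-3,1)$. There are at most $k(2d-3)^{k-1}$ of them. Integrating over $b\in[-1,1]$ and summing over coordinates and faces gives
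$$\sum_F\int_{\Gamma_F}\|dx\|_2\le\sum_{k=1}^n\binom nk2^{n-k}\,2k^2(2d-3)^{k-1}\le L.$$

Exclude the finitely many critical values of $p$ on faces, including its values at vertices. For any other $c\in I$, a minimizer of $h$ on $B\cap\{p=c\}$ lifts to some $\Gamma_F$ by the Lagrange rule. At that minimizer, $\|\nabla p\|_2\le\omega_a(c):=(\omega(c)^2+2\|a\|_1)^{1/2}$.

Let $\Gamma'$ be the part of the curves where $p\in I$ and $\|\nabla p\|_2\le\omega_a(p)$. The area formula yields
$$\int_I\frac{dc}{\omega_a(c)}\le\int_{\Gamma'}\frac{|dp|}{\omega_a(p)}\le\int_{\Gamma'}\|dx\|_2\le L.$$
Let $a\to0$. ∎

### 3.3 Time-Dependent Barriers

**Theorem 3.2.** *Let $v$ be a barrier at horizon $T$, of degree at most $d$ in $x$ and at most $k$ in $t$. If*
$$T\ge16L\log_2(3k+3),$$
*then no connected subset of $X$ meets both $X_0$ and $X_1$.*

*Proof.* Suppose that a connected set $Y\subseteq X$ contains $x^0\in X_0$ and $x^1\in X_1$. We may take $Y$ closed. On $Y$, the function $v$ is nondecreasing in $t$. After subtracting $1/2$ from $v$, we have $v(t,x^0)>0>v(t,x^1)$ for all $t\in[0,T]$. Put
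$$M(t)=\max_Yv(t,\cdot),\qquad \mu(t)=\max_Y(-v(t,\cdot)).$$
Both functions are positive and continuous, and $M/\mu$ is nondecreasing. We bound the lengths of the three intervals on which $M/\mu$ lies in $[1/3,3]$, $[3,\infty)$ and $(0,1/3]$. Empty or one-point intervals can be ignored.

*The interval $[a,b]$ where $1/3\le M/\mu\le3$.* Let $p=\int_a^bv(t,\cdot)\,dt$. On $Y$,
$$\|\nabla p\|_2\le M(b)+\mu(a)\le3(M(a)+\mu(b)).$$
At a maximizer of $v(a,\cdot)$ we have $p\ge(b-a)M(a)$. At a minimizer of $v(b,\cdot)$ we have $p\le-(b-a)\mu(b)$. All intermediate values are attained on $Y$, so Lemma 3.1 gives $b-a\le3L$.

*The interval $[a,T]$ where $M/\mu\ge3$.* Let $w=1+v/\mu(a)$ and $W(t)=\max_Yw(t,\cdot)$. For $t\in[a,T]$ we have $w\ge0$ on $Y$, $w(t,x^1)\le1$ and $W(t)\ge4$. Given a window $[t,t+4L]\subseteq[a,T]$, set
$$\lambda=\frac{\log W(t+4L)}{4L},\qquad p(x)=1+\lambda\int_0^{4L}w(t+r,x)e^{-\lambda r}dr.$$
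By (2) and integration by parts, on $Y$,
$$\|\nabla p\|_2\le\lambda\left(\frac{w(t+4L,\cdot)}{W(t+4L)}-w(t,\cdot)+p-1\right)\le\lambda p.$$
Moreover $p(x^1)\le2$. At a maximizer of $w(t,\cdot)$,
$$p\ge1+W(t)\big(1-1/W(t+4L)\big)\ge W(t).$$
Lemma 3.1 with $\omega(c)=\lambda c$ gives $\lambda L\ge\log(W(t)/2)\ge\frac12\log W(t)$. Therefore
$$\log W(t+4L)\ge2\log W(t).\tag{4}$$

Let $\bar t=(a+T)/2$ and $j=\lfloor(T-a)/(8L)\rfloor$. Chebyshev's inequality, applied to each $w(\cdot,x)$ on $[a,\bar t\,]$, gives $W(T)\le6^kW(\bar t)$. Applying (4) $j$ times from $\bar t$ gives $(2^j-1)\log4\le k\log6$. Thus $2^j\le1+1.3k$, and $T-a<8L\log_2(2+2.6k)$.

*The interval where $M/\mu\le1/3$.* Apply the preceding case to $-v(T-t,x)$.

Adding the three lengths gives $T<3L+16L\log_2(2+2.6k)\le16L\log_2(3k+3)$, a contradiction. ∎

## 4 False Barriers That Are Affine in Time

Both constructions use a zigzag $Z$ and a staircase $S$ whose derivative vanishes wherever the zigzag turns.

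**Lemma 4.1.** *For $m\ge2$ and $\varepsilon=1/(4m^2)$, define*
$$Z=(1-\varepsilon)C_m,\qquad S(y)=2(1-\varepsilon)\int_0^y(1-C_m^2),\qquad R=\frac{2}{m^2}(1-y^2)C_m'.$$
*Then $S'=RZ'$, $R(\pm1)=0$, and $S$ is an increasing bijection of $[-1,1]$. On this interval,*
$$|Z|\le1-\varepsilon,\quad|R|\le2/m,\quad|R'|\le4,\quad0\le S'\le2,\quad|S(y)-y|\le1/m.$$

*Proof.* The identity $(1-y^2)C_m'^2=m^2(1-C_m^2)$ gives $S'=RZ'$. Since $2(1-C_m^2)=1-C_{2m}$,
$$S=(1-\varepsilon)\left(y-\frac{C_{2m+1}}{2(2m+1)}+\frac{C_{2m-1}}{2(2m-1)}\right).$$
Hence $S(\pm1)=\pm1$ and $|S-y|\le\varepsilon+1/(2m)$. Finally, $R(\cos\theta)=\frac2m\sin\theta\sin m\theta$ and $R'=-2C_m-2yC_m'/m^2$, with $|C_m'|\le m^2$. ∎

**Theorem 4.2.** *For all $n,m\ge2$ there is an arc $X\subset B$ with an Archimedean description whose endpoints admit a barrier $p(x)+ct$ of degree $4m+2$ at horizon $\frac12(m/2)^{n-1}$. This barrier solves (3) in degree $8m+2$.*

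*Proof.* Put $a_0=1$ and $a_l=(S(x_{l+1})-Z(x_l))/\varepsilon$ for $1\le l<n$. Describe $X$ by the inequalities $1-x_l^2\ge0$ and the equations
$$a_l=a_{l-1}R(x_l),\qquad1\le l<n.$$
Given $x_1\in[-1,1]$, these equations successively force
$$x_{l+1}=S^{-1}\Big(Z(x_l)+\varepsilon\prod_{i\le l}R(x_i)\Big).$$
The argument of $S^{-1}$ lies in $[-1,1]$. So $X$ is the graph of a continuous function of $x_1$. Let $X_0$ and $X_1$ be its endpoints over $x_1=1$ and $x_1=-1$.

Define $p=S(x_1)+\frac\varepsilon2\sum_{l=1}^{n-1}a_l^2$. It equals $1$ at $X_0$ and $-1$ at $X_1$. Its derivatives are
$$\partial_lp=Z'(x_l)\big(a_{l-1}R(x_l)-a_l\big)\quad(l<n),\qquad\partial_np=a_{n-1}S'(x_n).$$
Let $\rho=2/m$, $c=2\rho^{n-1}$ and $\Sigma=\Sigma_{8m+2}[X]$. Then $\pm\partial_lp\in\Sigma$ for $l<n$. Modulo the equations of $X$,
$$\rho^{2l}-a_l^2\equiv\rho^2(\rho^{2l-2}-a_{l-1}^2)+a_{l-1}^2(\rho^2-R(x_l)^2).$$
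Induction and the Markov–Lukács theorem give $\rho^{2l}-a_l^2\in\Sigma$. Hence
$$c^2-(\partial_np)^2=4(\rho^{2n-2}-a_{n-1}^2)+a_{n-1}^2(4-S'(x_n)^2)\in\Sigma.$$
Adding $(c\pm\partial_np)^2$ and dividing by $2c$ shows that $c\pm\partial_np\in\Sigma$.

Now (3) holds with $v=p+ct$, $T=1/c$, $\zeta_n^\pm=(c\pm\partial_np)/2$ and $\zeta_l^\pm=\pm\partial_lp/2$ for $l<n$. ∎

For fixed $n$ and any fixed bound $k\ge1$ on the degree in time, Theorems 3.2 and 4.2 give the sharp order $d^{n-1}$. Taking $m=3$ shows that the threshold is exponential in $n$ already in degree $14$.

## 5 Necessity of the Logarithm

We now build a path with about $\log m$ stages, each contributing about $m^{n-1}$ to the horizon. Here and in the appendices, $n$ is fixed and $m$ is sufficiently large. Implied constants depend only on $n$.

### 5.1 Stage Polynomials

Set $K=\lfloor\frac1{200}\log_2m\rfloor$. For $1\le j\le K$, put
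$$\beta_j=512^{j-1}K^2,\qquad\nu_j=30K\beta_j,\qquad\ell_j=2K\nu_j,\qquad o_j=2K(j-1).$$
Then $m=e^{O(K)}$, $\ell_1=60K^4$ and $\ell_K\le m^{1/20}$. *Stage $j$* is the interval $[o_j,o_j+2K]$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$, with $|\chi^{(r)}|\le(c_0r^2)^r$ for all $r\ge1$ and some $c_0\ge1$. A standard Gevrey cutoff of order two has these properties. Define
$$f_j(\tau)=\exp\Big(-\nu_j\sum_{k=0}^{2K-1}\chi(\tau-o_j-k)\Big).$$
Thus $f_j=1$ before stage $j$, and $f_j=e^{-\ell_j}$ after it. Finally, let
$$H=\frac{m^{n-1}}{n2^nc_0},\qquad\lambda_j=\frac{\ell_j}H.$$

**Proposition 5.1.** *There are a continuous path $\xi:[0,2K^2]\to B$ and polynomials $q_1,\dots,q_K$ of degree $O(m)$ such that, at every point $\xi(\tau)$,*
$$\tfrac12f_j(\tau)\le q_j\le2f_j(\tau),\qquad n\|\nabla q_j\|_1\le\lambda_jq_j.$$

*Proof.* See Appendices A and B. ∎

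### 5.2 The False Barrier

**Theorem 5.2.** *For each $n\ge2$ there is $c_n>0$ with the following property. For every sufficiently large $d$, there are a set $X\subseteq B$ with an Archimedean description and two points joined by a path in $X$ for which (3) is feasible at a horizon $T\ge c_nd^{n-1}\log d$.*

*Proof.* **The set.** Define $X$ by the nonnegativity of
$$1-x_l^2,\qquad q_j,\qquad2-q_j,\qquad\lambda_jq_j\pm n\,\partial_lq_j,\qquad2e^{-\ell_i}+4q_j-q_i\quad(i<j).\tag{5}$$
The path $\xi$ lies in $X$. For the last constraint, note that $4q_j\ge2\ge q_i$ when $\tau\le o_j$, and that $q_i\le2e^{-\ell_i}$ when $\tau\ge o_j$. Take $X_0=\{\xi(0)\}$ and $X_1=\{\xi(2K^2)\}$. Let $\mathcal C$ be the convex cone generated by $1$ and the polynomials (5).

**A piecewise exponential certificate.** Put $t_j=jH/4$ for $0\le j\le K$, and $\phi_j(t)=\exp(\ell_j-2\lambda_j(t_j-t)_+)$. For $t\in[0,t_K]$, define
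$$\hat v=2K\lambda_Kt+\sum_i\phi_iq_i,\qquad\hat\zeta_l^\pm=\frac1{2n}\sum_i\phi_i(\lambda_iq_i\pm n\,\partial_lq_i)\in\mathcal C.$$
Then $\hat\zeta_l^+-\hat\zeta_l^-=\partial_l\hat v$. For $t_{j-1}<t<t_j$, the residual $D=\partial_t\hat v-\sum_l(\hat\zeta_l^++\hat\zeta_l^-)$ equals
$$\begin{aligned}&\sum_{i>j}\lambda_i\phi_iq_i+\sum_{i<j}\lambda_ie^{\ell_i}(2e^{-\ell_i}+4q_j-q_i)\\&\qquad+\Big(\lambda_j\phi_j-4\sum_{i<j}\lambda_ie^{\ell_i}\Big)q_j+\Big(2K\lambda_K-2\sum_{i<j}\lambda_i\Big).\end{aligned}$$
On this time interval, $\phi_j\ge e^{\ell_j/2}\ge4Ke^{\ell_i}$ for all $i<j$. So $D\in\mathcal C$, with bounded piecewise continuous coefficients. Also $\hat v(0,\cdot)\in\mathcal C$ and $G-\hat v(t_K,\cdot)\in\mathcal C$, where
$$G=\tfrac12K^2\ell_K+2\sum_je^{\ell_j}=e^{o(m)}.$$

**Polynomial dependence on time.** Let
$$\kappa(t)=t_K^{-1}(1-t^2/t_K^2)^{2m},\qquad(\kappa*\psi)(t)=\int_0^{t_K}\kappa(t-r)\psi(r)\,dr.$$
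Define polynomials of degree $O(m)$ by
$$v=\kappa*\hat v+G\int_0^t\kappa(r-t_K)\,dr-m,\qquad\zeta_l^\pm=\kappa*\hat\zeta_l^\pm.$$
We have $\zeta_l^+-\zeta_l^-=\partial_lv$. Integration by parts gives
$$\partial_tv-\sum_l(\zeta_l^++\zeta_l^-)=\kappa*D+\kappa(t)\hat v(0,\cdot)+\kappa(t-t_K)\big(G-\hat v(t_K,\cdot)\big).$$
This expression and the $\zeta_l^\pm$ are combinations of the generators of $\mathcal C$. Their coefficients are polynomials in $t$ that are nonnegative on all of $\mathbb R$, and hence SOS. This proves the second line of (3), for any horizon.

**The endpoints.** Take $T=t_K/2=KH/8$. Along the path, $\hat v$ is nonnegative and nondecreasing in $t$. Since $\int_0^{t_K}\kappa\ge1/(2m+1)$,
$$v(0,\xi(0))\ge\frac{e^{\ell_1/2}}{2(2m+1)}-m\ge1.$$
At the other endpoint every $\phi_jq_j$ is at most $2$, so
$$v(T,\xi(2K^2))\le\tfrac12K^2\ell_K+2K+G(3/4)^{2m}-m\le0.$$
Thus (3) is feasible in degree at most $c_n'm$, for a constant $c_n'$, with $T$ of order $m^{n-1}\log m$. Choose $m=\lfloor d/c_n'\rfloor$. ∎

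## 6 SDP-based Certification

Let $T_d=32n^2(2d-1)^{n-1}\log_2(3d+3)$. We propose solving (3) in degree $d$ at horizon $T_d$. The size of the semidefinite program (SDP) is unchanged. The horizon now grows with the degree, so the convergence theorem of [1] does not apply directly. A standard amplification of an approximate sign function fills the gap.

**Theorem 6.1.** *Suppose that $X,X_0,X_1$ have Archimedean descriptions. If a path in $X$ joins $X_0$ to $X_1$, then (3) at horizon $T_d$ is infeasible for every $d\ge2$. Otherwise it is feasible for all sufficiently large $d$.*

*Proof.* The first claim follows from Theorem 3.2.

For the second, recall that the compact semialgebraic set $X$ has finitely many path components, all compact. Choose a polynomial $h$ within $1/5$ of $1$ on the components meeting $X_0$, and within $1/5$ of $-1$ on the others. Let $w=1-h^2$ and $A>\max_l\max_X|\partial_lh|$. Putinar's theorem gives a degree $d_0$ with
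$$\tfrac14-w^2,\ A\pm\partial_lh\in\Sigma_{d_0}[X],\qquad h-\tfrac12\in\Sigma_{d_0}[X_0],\qquad-h-\tfrac12\in\Sigma_{d_0}[X_1].$$
For $N\ge1$, put $F(y)=\int_0^y(1-z^2)^{2N}dz$ and $b=F(1/2)\ge1/(4N+2)$. Take
$$v=\frac{F(h)+nA4^{-N}t}{b},\qquad\zeta_l^\pm=\frac{w^{2N}(A\pm\partial_lh)}{2b}.$$
The residual in (3) is $nA(4^{-N}-w^{2N})/b$, an SOS multiple of $\frac14-w^2$.

The polynomial $F$ is odd and increasing on $\mathbb R$, so $(F(y)-b)/(y-\frac12)$ is SOS. Substituting $y=\pm h$ proves the endpoint conditions whenever $T\le4^Nb/(nA)$. All degrees are $O(N)$, with constants depending on the instance. The feasible horizon therefore grows at least exponentially in $d$, and eventually exceeds $T_d$. ∎

## 7 Conclusion

For compact sets in the unit box, the dimension and the degree of a barrier determine a horizon beyond which it proves path-disconnectedness. In fixed dimension $n\ge2$, the least such horizon has order $d^{n-1}\log d$, both for polynomial barriers and for the SOS program (3). With this horizon, the method of [1] needs no bound on geodesic diameters.

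These are worst-case statements about exact certificates. A particular set may allow a shorter horizon, and we have not studied numerical conditioning. The best dependence of the constants on $n$ remains open.

## Appendix A. Construction of the Stage Functions

The path runs back and forth $2K^2$ times in a thin strip. Interpolating on all these passes would require degree about $K^2$ across the strip. We cluster the passes so that each stage function needs only $O(K)$ interpolation conditions.

### A.1 The Strip

Let $m_l=m$ for $l\le n-2$, and $m_{n-1}=\lceil m/K\rceil$. Write $Z_l,S_l,R_l$ for the polynomials of Lemma 4.1 with parameter $m_l$, and put $S_n(y)=y$. For $1\le l<n$, define
$$h_l=S_{l+1}(x_{l+1})-Z_l(x_l),\qquad b_l=\prod_{i\le l}R_i(x_i).$$
Set
$$p=S_1(x_1)+\sum_{l=1}^{n-1}b_lh_l,\qquad s=x_1,\qquad\sigma=4m^2h_{n-1}.$$
Then $\deg p=O(m)$ and $\deg\sigma=\lceil m/K\rceil$.

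Each pair $(s,\sigma)\in[0,1]^2$ determines, continuously, a unique point of $B$ with $h_1=\dots=h_{n-2}=0$. These points form the *strip*. On it, the identities $S_l'=R_lZ_l'$ give $\nabla p=b_{n-1}\nabla x_n+h_{n-1}\nabla b_{n-1}$. Lemma 4.1 therefore yields
$$\|\nabla p\|_1\le\frac{2^nK}{m^{n-1}},\qquad|p-s|\le\frac{2K}m,\qquad\|\nabla\sigma\|_1=O(m^4).\tag{6}$$

### A.2 The Path

For $\tau$ in stage $j$, put
$$\gamma(\tau)=\frac1{2K^2}\exp\big(-\beta_j(\operatorname{dist}(\tau,2K\mathbb Z)-3)_+\big).$$
Let $\Gamma(\tau)=\int_0^\tau\gamma\in[0,1]$. Define $\xi(\tau)$ as the point of the strip with $s=\operatorname{dist}(\tau,2\mathbb Z)$ and $\sigma=\Gamma(\tau)$.

For an integer $a$, *pass $a$* is the interval $[a-1,a]$. On it, $\tau=\tau_a(s)$ is affine with slope $\pm1$. For $1\le a\le2K^2$, write $\sigma_a(s)=\Gamma(\tau_a(s))$. The function $\log\gamma$ is $\beta_K$-Lipschitz and affine on each pass. In particular, each $\sigma_a$ extends to an entire function.

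From now on fix $j$, and write $f,\nu,\ell$ for $f_j,\nu_j,\ell_j$.

### A.3 Selected Passes

Put $k_{j'}=1$ for $j'<j$, and $k_{j'}=\lceil2^{j-j'}K\rceil$ for $j'>j$. Let $\mathcal A$ consist of all passes of stage $j$, together with the first and last $4+k_{j'}$ passes of every other stage $j'$. Then $|\mathcal A|\le2K+10K+2K=14K$. Define
$$P(s,\sigma)=\prod_{a\in\mathcal A}(\sigma-\sigma_a(s)).$$
On $[0,1]^2$, every factor has modulus at most $1$, and the first derivatives of $P$ are $O(K)$.

**Lemma A.1.** *At $\xi(\tau)$ we have $|P|\le e^{-K^2}f(\tau)$.*

*Proof.* On a selected pass, $P=0$. Otherwise $\tau$ lies in the unselected middle of a stage $j'\ne j$.

For $1\le r\le k_{j'}$, the $(4+r)$-th pass $a$ of that stage is selected. Between $\tau_a(s)$ and $\tau$ we have $\gamma\le e^{-r\beta_{j'}}/(2K^2)$, so $|\sigma-\sigma_a(s)|\le e^{-r\beta_{j'}}$. Consequently
$$|P|\le\exp\big(-\beta_{j'}k_{j'}(k_{j'}+1)/2\big).$$
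If $j'<j$, this is at most $e^{-K^2}$, and $f(\tau)=1$. If $j'>j$, then $f(\tau)=e^{-\ell}$ and
$$\tfrac12\beta_{j'}k_{j'}^2\ge\tfrac12\,128^{j'-j}K^2\beta_j\ge64K^2\beta_j\ge\ell+K^2.\qquad∎$$

### A.4 Interpolation Across the Strip

A *turn* is an integer $i=o_j+k$ with $0\le k\le2K$. For a turn, put
$$\delta_i(s)=|s-\operatorname{dist}(i,2\mathbb Z)|,\qquad g_i=\frac{e^{-\beta_j(k-1)_+}}{16K^2}.$$
Suppose that $s_0\in[0,1]$ and $\delta_i(s_0)\ge1/4$. For every pass $a$ of the path, $\tau=\tau_a(s_0)$ then satisfies $|\tau-i|\ge1/4$. Integrating $\gamma$ over an interval of length $1/4$ next to $i$, or next to $\tau$, gives
$$|\Gamma(\tau)-\Gamma(i)|\ge\max\{2g_i,\ \gamma(\tau)/(2\beta_K)\}.$$
For complex $s$ with $|s-s_0|\le1/(8\beta_K)$, we have $|\sigma_a(s)-\sigma_a(s_0)|\le\gamma(\tau)/(4\beta_K)$. Throughout this disc, every $\sigma_a(s)$ therefore stays at distance at least $g_i$ from the boundary of the rectangle
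$$\mathcal R_i=\{z:\ -2\le\operatorname{Re}z\le\Gamma(i),\ |\operatorname{Im}z|\le2\}.$$

We interpolate a step function by Hermite's formula:
$$\Theta_i(s,\sigma)=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal R_i}\frac{P(s,z)^2-P(s,\sigma)^2}{(z-\sigma)P(s,z)^2}\,dz.$$
This is a polynomial of degree less than $28K$ in $\sigma$. Its coefficients are real for real $s$. On each of the discs above they are holomorphic, with modulus at most
$$e^{O(K)}g_i^{-28K}\le e^{2\ell_K}.\tag{7}$$

Near any point of the path with $\delta_i(s)\ge1/4$,
$$\Theta_i=\mathbf 1_{\sigma<\Gamma(i)}-P^2E_i,\qquad E_i=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal R_i}\frac{dz}{(z-\sigma)P(s,z)^2}.\tag{8}$$
At that point $|z-\sigma|\ge g_i$ on the contour. Using Cauchy's estimate for the derivative in $s$, we get
$$|E_i|+|\partial_sE_i|+|\partial_\sigma E_i|\le O(\beta_K)\,g_i^{-30K}\le e^{O(K\log K)}e^{\nu(k-1)_+}.\tag{9}$$

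### A.5 Variation Along the Strip

For every integer $a$, let $F_a=f\circ\tau_a$. Faà di Bruno's formula has at most $r^r$ terms, so
$$|F_a^{(r)}|\le(c_0\nu r^3)^rF_a\qquad(r\ge1).\tag{10}$$
Put $w_i=F_i-F_{i+1}=f(i-\delta_i)-f(i+\delta_i)$. This function vanishes where $\delta_i\le1/3$. It vanishes identically unless $i$ is a turn. Telescoping gives
$$F_a=e^{-\ell}+\sum_{i\ge a}w_i.\tag{11}$$

The polynomial $p$ is close to $s$ and has a small gradient. Substituting $p$ for $s$ would multiply degrees, so we use the truncated Taylor expansion
$$J\psi=\sum_{r=0}^{2n}\psi^{(r)}(s)\frac{(p-s)^r}{r!}.$$
Its gradient is
$$\nabla J\psi=\sum_{r=0}^{2n-1}\psi^{(r+1)}(s)\frac{(p-s)^r}{r!}\,\nabla p+\psi^{(2n+1)}(s)\frac{(p-s)^{2n}}{(2n)!}\,\nabla s.$$
On the strip, $\nu|p-s|\le m^{-1/2}$. For $\psi=F_a$, the last term is therefore $O(\nu m^{-n}F_a)$. By (6) and (10), uniformly for $\tau$ in pass $a$,
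$$JF_a=(1+o(1))f(\tau),\qquad\|\nabla JF_a\|_1\le(1+o(1))\frac{\ell}{2nH}f(\tau).\tag{12}$$
For a turn $i=o_j+k$, both $F_i$ and $F_{i+1}$ are at most $e^{-\nu(k-1)_+}$. Hence, on the strip,
$$|Jw_i|+\|\nabla Jw_i\|_1\le m^{O(1)}e^{-\nu(k-1)_+}.\tag{13}$$

Define
$$\hat q=e^{-\ell}+\sum_{\text{turns }i}(Jw_i)\,\Theta_i,$$
where the $i$-th term is zero wherever $\delta_i\le1/3$. This function is smooth.

Consider a point $\xi(\tau)$ on pass $a$. Terms with $\delta_i<1/4$ vanish nearby. For the other terms, the indicator in (8) equals $1$ exactly when $i\ge a$. By (11), near this point,
$$\hat q=JF_a-\sum_{i:\ \delta_i\ge1/4}(Jw_i)P^2E_i,$$
where the index set is fixed at the point.

The factors $e^{\pm\nu(k-1)_+}$ in (9) and (13) cancel. After one differentiation, each term of the sum still contains a factor $P$. By (6) and Lemma A.1, the sum and its gradient are bounded at $\xi(\tau)$ by
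$$e^{O(K\log K)}|P|\le e^{O(K\log K)-K^2}f(\tau)=o(m^{-n})f(\tau).$$
So $\hat q$ satisfies both estimates in (12) along the whole path, uniformly in $j$.

## Appendix B. Polynomial Approximation

The function just constructed has the form
$$\hat q=\sum_{r\le2n}\ \sum_{b<28K}\psi_{r,b}(s)\,(p-s)^r\sigma^b.$$
Here $\psi_{r,b}$ is the sum over turns of $w_i^{(r)}/r!$ times the coefficient of $\sigma^b$ in $\Theta_i$. It remains to replace these functions of one variable by polynomials.

Let $Q=\lceil m^{1/10}\rceil$. By (10), $|w_i^{(r)}|\le2m^{2r/5}$ for $r\le Q+2n+1$. By (7) and Cauchy's estimate, for $1\le r\le Q+1$ the $r$-th derivative of any coefficient of $\Theta_i$ is at most
$$e^{2\ell_K}(8\beta_Kr)^r\le e^{2\ell_K}m^{2r/5}$$
on the support of $w_i$. Since $\ell_K=o(Q)$, the Leibniz rule gives
$$\|\psi_{r,b}^{(Q+1)}\|_\infty\le m^{O(1)}e^{2\ell_K}(2m^{2/5})^Q\le m^{Q/2}.$$

Apply Jackson's theorem to $\psi_{r,b}'$ and integrate. This gives a polynomial of degree at most $m$ that approximates $\psi_{r,b}$ and its first derivative on $[0,1]$ within $(2/\sqrt m)^Q\le e^{-Q}$.

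Let $q_j$ be the result of making these replacements in $\hat q$. Then
$$\deg q_j\le m+2n\deg p+28K\lceil m/K\rceil=O(m).$$
By (6), the value and the gradient change on the strip by at most $m^{O(1)}e^{-Q}=o(m^{-n}e^{-\ell_K})$. Since $f_j\ge e^{-\ell_K}$, along the path we have
$$q_j=(1+o(1))f_j,\qquad n\|\nabla q_j\|_1\le(\tfrac12+o(1))\lambda_jf_j.$$
This proves Proposition 5.1. ∎

## References

[1] D. Henrion, J. Miller, M. Safey El Din, *Algebraic proofs of path disconnectedness using time-dependent barrier functions*, arXiv:2404.06985, 2024.

[2] S. Prajna, A. Jadbabaie, *Safety verification of hybrid systems using barrier certificates*, Hybrid Systems: Computation and Control, 2004.

[3] D. D'Acunto, K. Kurdyka, *Bounds for gradient trajectories and geodesic diameter of real algebraic sets*, Bull. London Math. Soc. 38, 2006.

[4] S. Basu, M.-F. Roy, *Divide and conquer roadmap for algebraic sets*, arXiv:1305.3211.

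[5] M. Coste, S. Moussa, *Geodesic diameter of sets defined by few quadratic equations and inequalities*, arXiv:1009.0452.

[6] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. 1, 1935.

[7] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann. 264, 1983.

[8] D. D'Acunto, K. Kurdyka, *Bounding the length of gradient trajectories*, Ann. Polon. Math. 127, 2021.

[9] F. Jarre, *On Nesterov's smooth Chebyshev–Rosenbrock function*, Optim. Methods Softw. 28, 2013.

[10] A. Morgan, A. Sommese, *A homotopy for solving general polynomial systems that respects m-homogeneous structures*, Appl. Math. Comput. 24, 1987.

[11] E. W. Cheney, *Introduction to Approximation Theory*, McGraw-Hill, 1966.

[12] M. Putinar, *Positive polynomials on compact semi-algebraic sets*, Indiana Univ. Math. J. 42, 1993.
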